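# Fast Mixing and Lipschitz Parametrizations of Non-Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hit-and-Run has been analyzed in non-convex spaces that are measure-preserving bilipschitz images of a convex body. We ask whether fast mixing forces such a map to exist, and show that it does not. There are star-shaped sets in $\mathbb R^n$, as close to a ball as we like, on which Hit-and-Run has relaxation time $O(n^3)$, while every measure-preserving map from a convex body of unit diameter has an exponentially large Lipschitz constant. This holds even for non-injective maps from bodies of any dimension. We also show that a well-rounded, fast mixing star-shaped set with a convex subset of relative volume $\eta$ always admits such a map, with constant $\mathrm{poly}(n)/\eta$. The two bounds match up to polynomial factors.

## 1 Introduction

Hit-and-Run (Smith, 1984) is a standard method for sampling uniformly from a set $\Sigma\subset\mathbb R^n$. It picks a random direction and moves to a uniform point of the longest chord of $\Sigma$ through the current point in that direction. It mixes in polynomial time on convex bodies (Lovász, 1999; Kook and Vempala, 2026).

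Less is known without convexity. Chandrasekaran et al. (2010) gave a sampler for star-shaped sets with a large kernel, the kernel being the set of points that see all of $\Sigma$. Abbasi-Yadkori et al. (2016) analyzed Hit-and-Run on measure-preserving bilipschitz images of a ball, under a curvature condition. They stress the link between mixing and such maps, and note that star-shaped sets admit them (Fonseca and Parry, 1992). More recently, Vempala and Wibisono (2026) gave a sampler that needs only a Poincaré inequality and a volume growth condition.

We ask whether the link goes both ways. *If Hit-and-Run mixes fast on a star-shaped set, is that set a measure-preserving image of a convex body with a polynomial Lipschitz constant?*

To make this precise, call $g:\Omega\to\Sigma$ *measure-preserving* if it takes the uniform distribution on $\Omega$ to the uniform distribution $\sigma$ on $\Sigma$. Let $D_\Omega$ be the diameter of $\Omega$, and define

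$$\Lambda(\Sigma)=\inf_{\Omega,g}\ \mathrm{Lip}(g)\,D_\Omega,\qquad \eta(\Sigma)=\max\{\sigma(K):K\subset\Sigma\text{ convex}\}.$$

The infimum is over convex bodies $\Omega$ of every dimension and all measure-preserving maps. Abbasi-Yadkori et al. require more: $g$ is $L_\Sigma$-Lipschitz and has an $L_\Omega$-Lipschitz inverse. Then $D_\Omega\le L_\Omega D_\Sigma$, so $L_\Sigma L_\Omega\ge\Lambda(\Sigma)/D_\Sigma$.

We make two main contributions. First, we construct fast mixing perturbations of the ball for which $\Lambda$ is exponential in $n$. Second, we prove that fast mixing implies $\Lambda\le\mathrm{poly}(n)/\eta$ for well-rounded star-shaped sets. Our examples attain this bound. They also show that the map in the second result cannot be made bilipschitz.

The closest earlier work is that of Fathi et al. (2024), who bound the Lipschitz constant of a transport map onto a log-Lipschitz perturbation of the Gaussian or the sphere. Their matching lower bound comes from a bottleneck, as do the lower bounds of Salmona et al. (2022) for generative models. Other obstructions come from supports that are not homeomorphic (Cornish et al., 2020) or from eigenvalue comparisons (Milman, 2018). Dudarov and Mikulincer (2026) give obstructions for weighted manifolds. To our knowledge, no superpolynomial lower bound was known for a fast mixing set that is bilipschitz equivalent to a ball with bounded distortion.

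Our sets concentrate their volume along an expander graph. A Lipschitz map from a convex body almost lifts to the universal cover of this graph. The cover is a tree, and too much mass must sit near its median. This argument combines the Gaussian rotation trick of Maurey and Pisier (Pisier, 1986) with a one-dimensional form of the overlap phenomenon of Gromov (2010).

For the positive result, we regard a random walk as a function of its random inputs. We remove its discontinuities by rewinding the walk whenever a decision is nearly tied, and correct the resulting error by the flow method of Moser (1965).

### 1.1 Notation

We write $B$ for the closed unit ball of $\mathbb R^n$, $\gamma$ for a standard Gaussian measure, and $d_{tv}$ for total variation distance. The letters $c,C$ denote positive absolute constants that may change from line to line. We use $\mathrm{poly}(\cdot)$ for a quantity bounded by a fixed polynomial in its arguments.

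The Poincaré constant $C_P$ of $\Sigma$ is the least number such that $\mathrm{Var}_\sigma u\le C_P\int|\nabla u|^2d\sigma$ for all Lipschitz $u$. The radial function of a star-shaped set is $\rho(\theta)=\max\{s:s\theta\in\Sigma\}$, for $|\theta|=1$.

## 2 Parametrizing Non-Convex Spaces

We work with the following sets.

**Assumption 1 (Rounded Star Shape).** The set $\Sigma$ is compact, its kernel contains $\frac12B$, and $\Sigma\subset RB$.

Our first result answers the question in the negative.

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Let $0<\delta\le1/10$, and let $N$ be even with $4\le N\le e^{c_0\delta^2n}$. Then there is a finite union $\Sigma$ of unit balls, satisfying Assumption 1, such that:*

1. *Its radial function is $2\delta$-Lipschitz and takes values in $[1-\delta,1+\delta]$.*
2. *Hit-and-Run on $\Sigma$ has spectral gap at least $c/n^3$.*
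3. *$\eta(\Sigma)\ge c/(\delta\sqrt n\,N)$.*
4. *Let $\Omega$ be a convex body of any dimension. Suppose that $g:\Omega\to\mathbb R^n$ takes the uniform distribution to within total variation distance $\varepsilon\le1/2$ of $\sigma$. Then*
$$\mathrm{Lip}(g)\,D_\Omega\ge c\,\delta\min\{N,\varepsilon^{-1/3}\}.$$

*In particular $\Lambda(\Sigma)\ge c\delta N$, which is exponential in $\delta^2n$ for the largest $N$.*

By part 1, the map $x\mapsto\rho(x/|x|)x$ takes $B$ onto $\Sigma$ and changes distances by a factor in $[1-3\delta,1+3\delta]$. The exponential cost is therefore due entirely to preserving measure.

The exponent $\delta^2n$ is optimal. On the sphere of radius $\sqrt{n-2}$, a density with an $L$-Lipschitz logarithm is an $e^{35(L+L^2)}$-Lipschitz image of the uniform distribution (Fathi et al., 2024, Theorem 2). Apply this to the density proportional to $\rho^n$, for which $L\le C\delta\sqrt n$, and extend the map along rays. For $\delta\sqrt n\ge1$, this gives $\Lambda\le e^{C\delta^2n}$ for every set satisfying part 1. So fast mixing does not improve the order of the worst-case exponent.

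The converse does hold when there is a large convex subset.

**Theorem 3.** *Under Assumption 1, let $K\subset\Sigma$ be a convex body with $\sigma(K)=\eta=\eta(\Sigma)$. For some $d\le\mathrm{poly}(n,R,C_P)$, there is a measure-preserving map $g:K\times[0,1]^d\to\Sigma$ with*
$$\mathrm{Lip}(g)\le\mathrm{poly}(n,R,C_P)/\eta.$$
*Hence $\Lambda(\Sigma)\le\mathrm{poly}(n,R,C_P)/\eta$.*

A spectral gap $\lambda$ for Hit-and-Run gives $C_P\le R^2/(n\lambda)$; see Section 3.1. For the sets of Theorem 2, it follows that $\Lambda$, $1/\eta$ and $N$ agree up to factors polynomial in $n$. Thus the dependence on $\eta$ is sharp.

Theorem 3 also covers the class of Chandrasekaran et al. (2010). If the kernel has relative volume $\eta_0$, their isoperimetric inequality gives $C_P\le CR^2/\eta_0^2$. The kernel is convex, so $\Lambda\le\mathrm{poly}(n,R,1/\eta_0)$.

For bilipschitz maps, a large convex subset is not enough.

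**Theorem 4.** *The set constructed for Theorem 2 with $N=4$ has $\eta\ge c/\sqrt n$ and $\Lambda\le\mathrm{poly}(n)$. However, every measure-preserving bilipschitz map from a convex body in $\mathbb R^n$ onto it satisfies*
$$L_\Sigma L_\Omega\ge c\,n^{-1/4}e^{\delta^2n/800}.$$

## 3 Analysis

We prove Theorem 2 here and Theorem 3 in Section 4. The proof of Theorem 4 is in Appendix A.

### 3.1 Spectral Gaps and Convex Bodies

Let $\Pi_\theta u$ be the average of $u$ over each chord of $\Sigma$ in direction $\theta$. This is an orthogonal projection in $L^2(\Sigma)$, and the transition operator of Hit-and-Run is $\mathbf E_\theta\Pi_\theta$. Put
$$\mathcal E_\Sigma(u)=\mathbf E_\theta\int_\Sigma(u-\Pi_\theta u)^2dx.$$
The spectral gap is the largest $\lambda$ such that $\mathcal E_\Sigma(u)\ge\lambda\min_a\int_\Sigma(u-a)^2dx$ for all $u$. The operator is positive semidefinite, so an initial law $\sigma_0\le M\sigma$ gives $d_{tv}(\sigma_t,\sigma)\le\sqrt M e^{-\lambda t}$ after $t$ steps.

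The one-dimensional Poincaré inequality on each chord gives $\mathcal E_\Sigma(u)\le\frac{4R^2}{\pi^2n}\int_\Sigma|\nabla u|^2$. Hence $C_P\le R^2/(n\lambda)$.

If $K\subset\Sigma$ is convex, then $\Pi_\theta u$ is constant on each chord of $K$ in direction $\theta$. Since the mean minimizes squared error,
$$\mathcal E_K(u)\le\mathbf E_\theta\int_K(u-\Pi_\theta u)^2dx.\tag{1}$$

We use two known facts about convex bodies.

**Lemma 5.** *Let $K$ be a convex body that lies in a unit ball, contains a ball of radius $r$, and has volume at least $v\,\mathrm{vol}(B)$. Hit-and-Run on $K$ has spectral gap at least $c(v)r^2/n$.*

*Proof.* By Theorem 1.1 of Kook and Vempala (2026), the gap is at least $cr^2/(n^2C_P(K))$. By Theorem 1.7 of Milman (2009), passing from a convex body to a convex subset of relative volume at least $v$ multiplies the Poincaré constant by at most $C(v)$. Finally, $C_P(B)\le C/n$. ∎

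**Lemma 6 (Mikulincer and Shenfeld, 2023, Theorem 1).** *The uniform distribution on a convex body $\Omega\subset\mathbb R^d$ is the image of $\gamma$ under a $CD_\Omega$-Lipschitz map. The constant does not depend on $d$.*

### 3.2 A Union of Balls

Because $e^{c_0\delta^2n}\ge4$, choosing $c_0$ small makes $\delta\sqrt n$ larger than any given constant.

Choose unit vectors $e_1,\dots,e_N$ with $|\langle e_i,e_j\rangle|\le1/100$ for $i\ne j$. Random unit vectors have this property with positive probability. Let $H$ be a 3-regular expander on $\{1,\dots,N\}$, with spectral gap bounded below by an absolute constant (Hoory et al., 2006).

Draw each edge $ij$ as the segment $[\delta e_i,\delta e_j]$, and divide it into $k=\lceil\delta\sqrt n\rceil$ equal parts. Each part has length between $1/\sqrt n$ and $1.5/\sqrt n$. Let $\mathcal P$ be the set of their endpoints, and write $p\sim q$ for the two ends of a part. Then $Nk\le|\mathcal P|\le\frac32Nk$. Our set is
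$$\Sigma=\bigcup_{p\in\mathcal P}(p+B).$$

All these balls contain $(1-\delta)B$. Even so, a typical point of $\Sigma$ reveals where on the graph its ball is centered. Define
$$t_l(x)=\langle x,e_l\rangle/\delta,\qquad B^*=\{b\in B:|t_l(b)|\le0.1\text{ for all }l\}.$$
If $x\in[\delta e_i,\delta e_j]+B^*$, then
$$t_i(x)+t_j(x)\ge0.79,\qquad t_l(x)\le0.11\quad\text{for }l\notin\{i,j\}.\tag{2}$$
The usual bound on spherical caps gives $\mathrm{vol}(B\setminus B^*)\le2Ne^{-\delta^2n/200}\mathrm{vol}(B)$. So, for small $c_0$, the set $\Sigma^*=\mathcal P+B^*$ satisfies
$$\sigma(\Sigma\setminus\Sigma^*)\le2N|\mathcal P|e^{-\delta^2n/200}\le N^{-3}.\tag{3}$$

We cut $\Sigma$ into convex cells. For $p\in\mathcal P$ and for $p\sim q$, let
$$K_p=\{x\in p+B:\ |x-p|\le|x-p'|\text{ for all }p'\in\mathcal P\},$$
$$K_{pq}=\{x\in(p+B)\cap(q+B):\ |x-p|,|x-q|\le|x-p'|\text{ for all }p'\in\mathcal P\setminus\{p,q\}\}.$$
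Up to null sets, the cells $K_p$ partition $\Sigma$, and the cells $K_{pq}$ are pairwise disjoint.

**Lemma 7 (Overlapping Cells).** *If $p\sim q$, then $K_p\cap K_{pq}$ has volume at least $c\,\mathrm{vol}(B)$ and contains a ball of radius $1/(20\sqrt n)$.*

The proof is in Appendix A.

### 3.3 The Spectral Gap

We combine the cells by a decomposition argument of the kind used by Madras and Randall (2002).

**Lemma 8.** *Hit-and-Run on $\Sigma$ has spectral gap at least $c/(n^2k^2)$.*

*Proof.* Fix $u\in L^2(\Sigma)$. Let $m_p$ be its mean on $K_p$, and let $V_p=\int_{K_p}(u-m_p)^2$. Define $m_{pq}$ and $V_{pq}$ in the same way. By Lemmas 5 and 7, every cell has spectral gap at least $c/n^2$. Almost every point lies in at most two cells, so (1) gives
$$V:=\sum_pV_p+\sum_{p\sim q}V_{pq}\le Cn^2\mathcal E_\Sigma(u).$$

Integrating over $K_p\cap K_{pq}$ gives $\mathrm{vol}(B)(m_p-m_{pq})^2\le C(V_p+V_{pq})$. Each $p$ has at most three neighbors. Therefore
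$$T:=\sum_{p\sim q}(m_p-m_q)^2\le CV/\mathrm{vol}(B).$$

Write $m_i$ for $m_{\delta e_i}$, and let $a$ be the average of the $m_i$. Let $T_{ij}$ be the part of $T$ that comes from edge $ij$. For $p$ on that edge, Cauchy–Schwarz gives $(m_p-m_i)^2\le kT_{ij}$. Since $H$ is an expander, it follows that $\sum_i(m_i-a)^2\le CkT$. Each edge carries $k+1$ points, so $\sum_p(m_p-a)^2\le Ck^2T$. Hence
$$\int_\Sigma(u-a)^2\le V+\mathrm{vol}(B)\sum_p(m_p-a)^2\le Cn^2k^2\mathcal E_\Sigma(u).\qquad∎$$

### 3.4 A Gaussian Overlap Inequality

On almost all of $\Sigma$, one or two of the functions $t_l$ are large, although each is rarely large. The next lemma shows that this is expensive to imitate in Gaussian space.

**Lemma 9.** *Let $F_1,\dots,F_N:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, where $N\ge3$. Let $F_{(1)}\ge F_{(2)}\ge\cdots$ be their values in decreasing order. Suppose that*
$$\gamma(F_i>-1)\le\alpha\ \text{ for all }i,\qquad\gamma\big(F_{(1)}\ge1,\ F_{(3)}\le-1\big)\ge1-\beta.$$
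*Then $1+L\ge c\min\{\alpha^{-1},\beta^{-1/3}\}$.*

*Proof.* Let $U$ be the open set $\{F_{(1)}>0>F_{(3)}\}$. On $U$ define
$$w(x)=\big(F_1^+(x),\dots,F_N^+(x)\big)\Big/\sum_jF_j^+(x).$$
This is a continuous map into the graph $\Gamma$ formed by the edges of the standard simplex.

Let $Z_0,Z_1,Z_2$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\Delta$ be the spherical triangle $\{a\in\mathbb R^3:|a|=1,\ a_i\ge0\}$, and let $I$ be its side $\{a_0=0\}$. Put $Z(a)=\sum_ia_iZ_i$.

**Step 1: the random triangle avoids rare sets.** For each $a\in\Delta$, the vector $Z(a)$ is standard Gaussian. Its derivative in a unit tangent direction is another standard Gaussian, independent of $Z(a)$. Apply Morrey's inequality $\sup_\Delta|\varphi|^3\le C\int_\Delta(|\varphi|^3+|\nabla\varphi|^3)$ on $\Delta$, and the fundamental theorem of calculus on $I$. For every bounded Lipschitz $\psi\ge0$, we get
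$$\mathbf E\sup_\Delta\psi(Z)^3\le C\!\int(\psi^3+|\nabla\psi|^3)d\gamma,\qquad\mathbf E\sup_I\psi(Z)\le C\!\int(\psi+|\nabla\psi|)d\gamma.$$
The chain rule is valid here by the theorems of Rademacher and Fubini.

In the first inequality take $\psi=\min\{1,\max\{0,1-F_{(1)},1+F_{(3)}\}\}$. This function is $L$-Lipschitz and equals 1 outside $U$. It vanishes, together with its gradient, outside a set of measure at most $\beta$. In the second inequality take $\psi=\min\{1,(1+F_i)^+\}$. We obtain
$$\mathbb P\big(Z(\Delta)\not\subset U\big)\le C\beta(1+L)^3,\tag{4}$$
$$\mathbb P\big(F_i>0\text{ somewhere on }Z(I)\big)\le C\alpha(1+L).\tag{5}$$

If the right side of (4) exceeds $1/4$, we are done. Otherwise, fix a value $Z_0=z$ for which $Z(\Delta)\subset U$ has conditional probability at least $3/4$. In particular, $z\in U$.

**Step 2: lifting to a tree.** Let $\widetilde\Gamma$ be the universal cover of $\Gamma$, which is a locally finite tree. Fix a lift of $w(z)$. Let $U_z$ be the open set of points $x$ for which the arc
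$$\{z\cos s+x\sin s:0\le s\le\pi/2\}$$
lies in $U$. For $x\in U_z$, lift the image of this arc under $w$, and call the endpoint $\ell(x)$. The map $\ell$ is continuous.

The image of $\gamma|_{U_z}$ under $\ell$ is a finite measure on a tree, so it has a median $\tilde v$. This is a point such that every component of $\widetilde\Gamma\setminus\{\tilde v\}$ has mass at most $1/2$. The probability that $\ell(Z_1)$ and $\ell(Z_2)$ are both defined and lie in one component is the sum of the squared masses. This is at most $1/2$.

Hence, with probability at least $1/4$, we have $Z(\Delta)\subset U$ and no component contains both points. On this event, $w\circ Z$ lifts to $\widetilde\Gamma$, because $\Delta$ is simply connected. The lift of $I$ joins $\ell(Z_1)$ to $\ell(Z_2)$, so it passes through $\tilde v$.

Let $v\in\Gamma$ be the projection of $\tilde v$, and choose $i$ with $v_i>0$. This index depends only on $z$. We have shown that $F_i>0$ somewhere on $Z(I)$ with probability at least $1/4$. Since $Z(I)$ does not depend on $Z_0$, inequality (5) gives $C\alpha(1+L)\ge1/4$. ∎

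### 3.5 Putting Everything Together

*Proof of Theorem 2.* Every ball $p+B$ contains $(1-\delta)B$ and lies in $(1+\delta)B$. This gives Assumption 1. The radial function of $p+B$ is
$$\langle p,\theta\rangle+\sqrt{1-|p|^2+\langle p,\theta\rangle^2},$$
which is $2\delta$-Lipschitz in $\theta$. Taking the maximum over $p$ proves part 1. Part 2 follows from Lemma 8. Part 3 holds because $\sigma(p+B)\ge1/|\mathcal P|$.

For part 4, Lemma 7 gives $\mathrm{vol}(\Sigma)\ge cNk\,\mathrm{vol}(B)$. By (2), a point of $\Sigma^*$ with $t_i>1/8$ lies in one of the $3k+1$ balls centered on the edges at $i$. Together with (3), this gives $\sigma(t_i>1/8)\le C/N$. Also by (2), on $\Sigma^*$ the largest $t_l$ is at least $3/8$ and the third largest is at most $1/8$.

Let $\varphi$ be the map of Lemma 6, and set $F_i=8\,t_i\circ g\circ\varphi-2$. Lemma 9 applies with
$$L=C\,\mathrm{Lip}(g)D_\Omega/\delta,\qquad\alpha=C/N+\varepsilon,\qquad\beta=N^{-3}+\varepsilon.$$
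It gives $1+L\ge c\min\{N,\varepsilon^{-1/3}\}$. Finally, $g(\Omega)$ has volume at least $\mathrm{vol}(B)/2$, so $\mathrm{Lip}(g)D_\Omega\ge1/2$. The additive 1 can therefore be absorbed. ∎

## 4 From a Random Walk to a Map

We now prove Theorem 3. The proofs of Lemmas 10, 11 and 13 are in Appendix A.

### 4.1 A Walk on the Torus

We first replace the boundary of $\Sigma$ by a density.

**Lemma 10.** *There is a bijection $\Psi:[0,1]^n\to\Sigma$ that takes a probability density $f_0$ to $\sigma$, such that $\Psi$, $\Psi^{-1}$ and $\log f_0$ are all $\mathrm{poly}(n,R)$-Lipschitz.*

Choose $1\le A\le\mathrm{poly}(n,R,C_P)$ that bounds these three Lipschitz constants and the Poincaré constant of $f_0$. The last is at most $\mathrm{Lip}(\Psi^{-1})^2C_P$.

Let $\mathbb T=\mathbb R^n/2\mathbb Z^n$. Define the folding map $\phi:\mathbb T\to[0,1]^n$ by $\phi(x)=(|x_1|,\dots,|x_n|)$ for $x\in[-1,1]^n$. Then $f=2^{-n}f_0\circ\phi$ is a probability density on $\mathbb T$, invariant under sign changes of the coordinates.

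Put $h=1/(2A\sqrt n)$. Let $Z$ have independent coordinates, each a sum of three independent uniform variables on $[-h/3,h/3]$. Its density $\kappa$ is $C^1$, and its Fisher information $J=\int|\nabla\kappa|^2/\kappa$ satisfies $A^2\le J\le CA^2n^2$. Since $|Z|\le1/(2A)$,
$$f(x)/2\le f(x+sZ)\le2f(x)\qquad\text{for }|s|\le1.\tag{6}$$

We run the chain of Barker (1965) for $m$ steps. Its independent inputs are a uniform point $Y\in K$, copies $Z_1,\dots,Z_m$ of $Z$, and uniform variables $U_1,\dots,U_m\in[0,1]$. Set $X_0=\Psi^{-1}(Y)$ and
$$b_j=\frac{f(X_{j-1}+Z_j)}{f(X_{j-1})+f(X_{j-1}+Z_j)},\qquad X_j=X_{j-1}+Z_j\mathbf 1\{U_j<b_j\}.$$
By (6), $b_j\in[1/3,2/3]$. Define $X_t$ for real $t\in[0,m]$ by linear interpolation.

For the analysis only, let $\xi\in\{\pm1\}^n$ be an independent uniform sign vector, acting coordinatewise.

**Lemma 11.** *For every $t\in[0,m]$, the density of $\xi X_t$ is at most $3f/\eta$. The total variation distance between the law of $\xi X_m$ and $f$ is at most $\tau=\eta^{-1/2}e^{-m/(24AJ)}$.*

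### 4.2 Rewinding

The point $X_m$ is a discontinuous function of the inputs, because it jumps when $U_j=b_j$. For $0<\zeta<1$, define the margins and the output time by
$$M_j=\max\Big\{\frac{b_j-U_j}{b_j},\ \frac{U_j-b_j}{1-b_j}\Big\},\qquad S=m\min\Big\{1,\ \frac{\min_jM_j}{\zeta}\Big\}.$$
As any decision approaches a tie, $X_S$ slides back along the path to $X_0$.

**Lemma 12.** *The point $X_S$ is a $\mathrm{poly}(n,A,m)/\zeta$-Lipschitz function of the inputs. The time $S$ is independent of the path $(X_t)$, and $\mathbb P(S<m)\le m\zeta$.*

*Proof.* For $\omega\in\{0,1\}^m$, let $X^\omega_t$ be the path in which step $j$ is accepted exactly when $\omega_j=1$. Compute $b_j$ along this path. Let $M_j^\omega$ be the first expression in the definition of $M_j$ if $\omega_j=1$, and the second otherwise. Put
$$S^\omega=m\min\{1,(\min_jM^\omega_j)^+/\zeta\}.$$

The point $X^\omega_t$ is $X_0$ plus a linear combination of the $Z_j$ with coefficients in $[0,1]$, and it is 1-Lipschitz in $t$. The number $b_j\in[1/3,2/3]$ is a $CA$-Lipschitz function of $(X^\omega_{j-1},Z_j)$. Hence each function $X^\omega_{S^\omega}-X_0$ is $L$-Lipschitz, with a common $L\le\mathrm{poly}(n,A,m)/\zeta$.

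By induction on $j$, the inequality $S^\omega>0$ forces $\omega$ to be the true sequence of decisions. So
$$X_S=X_0+\sum_\omega\big(X^\omega_{S^\omega}-X_0\big),$$
and at most one summand is nonzero at any input. The sum is therefore $2L$-Lipschitz.

Condition on $Y$, on all $Z_j$, and on all decisions. The $U_j$ are then independent, and each is uniform on $[0,b_j]$ or on $[b_j,1]$. So the $M_j$ are independent and uniform on $[0,1]$, whatever the path. This gives the remaining claims. ∎

### 4.3 Removing the Error

Let $Z'$ be a further independent copy of $Z$.

**Lemma 13.** *We can choose $m$ and $\eta/\zeta$ at most $\mathrm{poly}(n,A,\log(1/\eta))$ so that the following holds. There is an $e^2$-Lipschitz map $\Phi:\mathbb T\to\mathbb T$ that commutes with sign changes and takes the law of $\xi X_S+Z'$ exactly to $f$.*

*Proof of Theorem 3.* Since $\frac12B\subset\Sigma\subset RB$, we have $\log(1/\eta)\le n\log(2R)$. Define
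$$g=\Psi\big(\phi(\Phi(X_S+Z'))\big).$$
This is a function of $Y\in K$ and of $d=m+3n(m+1)$ uniform variables. Lemmas 10, 12 and 13 give the stated bounds on $d$ and $\mathrm{Lip}(g)$.

Because $\Phi$ commutes with sign changes, replacing $X_S+Z'$ by $\xi X_S+\xi Z'$ does not change $g$. The latter has the law of $\xi X_S+Z'$. So $\phi(\Phi(X_S+Z'))$ has density $f_0$, and $g$ has law $\sigma$. ∎

## 5 Conclusions and Future Work

Having a measure-preserving map with polynomial Lipschitz constant is a much stronger property than fast mixing, even for small perturbations of a ball. Among well-rounded, fast mixing star-shaped sets with a given $\eta$, the worst-case constant is $1/\eta$ up to polynomial factors, throughout the range covered by Theorem 2.

Two questions remain open. A large kernel gives a Lipschitz map by Theorem 3, but we do not know whether it gives a bilipschitz one. We have also not determined the best power of $\varepsilon$ in Theorem 2.

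## A Proofs

*Proof of Lemma 7.* Let $p,q$ lie on edge $ij$. Let $y$ be their midpoint, and put $s=|p-q|$. We may assume $s\le\delta/2$.

Let $E$ be the span of the vectors $e_l$, where $l$ ranges over $i$, $j$ and their neighbors. It has dimension at most 6. Write $b_E$ for the projection of $b$ on $E$, and define
$$O=\{b\in B^*:\ |b|^2\le1-3/n,\ |b_E|\le1/(10\sqrt n)\}.\tag{7}$$
The last two conditions hold on the product of a ball of radius $1/(10\sqrt n)$ in $E$ and a ball of radius $\sqrt{1-4/n}$ in $E^\perp$. This product has volume at least $c\,\mathrm{vol}(B)$. For small $c_0$, removing $B\setminus B^*$ loses at most half of it. So $\mathrm{vol}(O)\ge c\,\mathrm{vol}(B)$. Also $O=-O$, and $O$ contains $B/(10\sqrt n)$.

We claim that $x=y+b$ lies in $K_{pq}$ for every $b\in O$. The estimates below hold with $q$ in place of $p$. First,
$$|x-p|^2\le1-3/n+s|b_E|+s^2/4<1.\tag{8}$$
Now let $p'\in\mathcal P\setminus\{p,q\}$.

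**Case 1: $p'$ lies on an edge that meets $\{i,j\}$.** If $p'$ is on edge $ij$, then $|y-p'|\ge1.5s$. Otherwise it is on an adjacent edge, at distance at least $0.99s$ from the common vertex. The angle between the two edges has cosine in $[0,0.53]$, so $|y-p'|\ge0.8s$. In both cases,
$$|y+b_E-p'|\ge0.7s>0.6s\ge|y+b_E-p|.$$
Since $y,p,p'\in E$, it follows that $|x-p'|>|x-p|$.

**Case 2: $p'$ lies on an edge disjoint from $\{i,j\}$.** Here $|y|^2,|p'|^2\ge0.495\delta^2$ and $|\langle y,p'\rangle|\le0.01\delta^2$. Since $b\in B^*$,
$$|x-p'|^2-|x-p|^2=|y-p'|^2-s^2/4+2\langle b,p-p'\rangle\ge(0.97-0.07-0.4)\delta^2>0.$$

This proves the claim. The bisector of $p$ and $q$ cuts $y+O$ into two halves of equal volume. The half nearer to $p$ lies in $K_p\cap K_{pq}$, and it contains a ball of radius $1/(20\sqrt n)$. ∎

*Proof of Theorem 4.* The first two claims follow from Theorems 2 and 3. For the last, we use the following bound of Pauly (2019). If $\Omega$ is bounded and convex, and a 1-form $\alpha$ satisfies $\alpha,d\alpha\in L^2(\Omega)$, then there is $u\in H^1(\Omega)$ with
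$$\|\alpha-du\|_2\le(D_\Omega/\pi)\|d\alpha\|_2.$$
All norms below are taken with respect to uniform probability measures.

For $N=4$, the graph $H$ is complete. Fix a smooth function $\chi_1$ that equals 0 below $0.3$ and 1 above $0.7$. Fix a smooth function $\chi_2$ of integral 1, supported in $[-0.05,0.05]$. Put
$$\omega=\chi_1(t_1+t_2)\,\chi_2(t_2-t_1)\,d(t_2-t_1).$$
By (2), $d\omega$ vanishes on $\Sigma^*$. Since $g$ is Lipschitz, we have $d(g^*\omega)=g^*d\omega$, and its norm is at most $CL_\Sigma^2/\delta^2$ pointwise. Since $g$ preserves measure, (3) gives
$$\|d(g^*\omega)\|_2\le CL_\Sigma^2\delta^{-2}\sqrt k\,e^{-\delta^2n/400}.$$

Apply the cited bound to $g^*\omega$, and set $\tilde u=u\circ g^{-1}$. Using $D_\Omega\le3L_\Omega$, we get
$$\|\omega-d\tilde u\|_{L^2(\sigma)}\le C(L_\Sigma L_\Omega)^2\delta^{-2}\sqrt k\,e^{-\delta^2n/400}.\tag{9}$$

Let $b$ be uniform in the set $O$ of (7), where now $E=\mathrm{span}(e_1,\dots,e_4)$. Consider the triangular loop with vertices $\delta e_1+b$, $\delta e_2+b$, $\delta e_3+b$. The calculation in (8) shows that these loops stay in a compact subset of the interior of $\Sigma$.

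By (2), the integral of $\omega$ is 1 on the first side and 0 on the other two. By smooth approximation, the expected integral of $d\tilde u$ around the loop is 0.

The loop has length at most $5\delta$. Each of its points has density at most $\mathrm{vol}(\Sigma)/\mathrm{vol}(O)\le Ck$ with respect to $\sigma$. Hence
$$1\le C\delta\sqrt k\,\|\omega-d\tilde u\|_{L^2(\sigma)}.$$
Combining this with (9) and $k\le2\delta\sqrt n$ finishes the proof. ∎

*Proof of Lemma 10.* Dilate $\Sigma$ by 2, and double $R$, so that the kernel contains $B$. Then $t\Sigma+sB\subset(t+s)\Sigma$ for $s,t\ge0$. So the gauge $\|x\|_\Sigma$ is 1-Lipschitz, and it lies between $|x|/R$ and $|x|$.

Let $Q=[-n^{-1/2},n^{-1/2}]^n\subset B$, and define
$$a(x)=\|x\|_Q\log\frac{\|x\|_Q}{\|x\|_\Sigma},\qquad\Psi(x)=e^{a(x)}x,$$
with $a(0)=0$. The function $a$ is nonnegative and positively homogeneous of degree one. Differentiation shows that it is $\mathrm{poly}(n,R)$-Lipschitz. On $Q$ we have $e^a\le\sqrt nR$.

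The map $\Psi$ is increasing on each ray and takes $\partial Q$ to $\partial\Sigma$. So it is a $\mathrm{poly}(n,R)$-Lipschitz bijection from $Q$ to $\Sigma$.

Let $W$ be the inverse of $s\mapsto se^s$ on $[0,\infty)$, which is 1-Lipschitz. Homogeneity gives $\Psi^{-1}(y)=e^{-W(a(y))}y$. Thus $\Psi^{-1}$ is also $\mathrm{poly}(n,R)$-Lipschitz on $\Sigma$.

Finally, $\langle x,\nabla a\rangle=a$ almost everywhere, so $\det D\Psi=e^{na}(1+a)$. Its logarithm is $(n+1)\mathrm{Lip}(a)$-Lipschitz. Rescaling $Q$ to $[0,1]^n$ completes the proof. ∎

*Proof of Lemma 11.* Both $f$ and $\kappa$ are invariant under sign changes. So $(\xi X_j)$ is the same Markov chain, started from an invariant density that is at most $f/\eta$. The chain is reversible with respect to $f$, so this bound persists at integer times. At time $j+s$, with $0<s<1$, the point is either $\xi X_j$ or $\xi X_j+s\xi Z_{j+1}$. By (6), its density is at most $3f/\eta$.

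Let $u$ be invariant under sign changes. Put
$$\mathcal D=\int\mathbf E\big(u(x+Z)-u(x)\big)^2f(x)\,dx,\qquad\bar u=u*\kappa.$$
Jensen's inequality gives $\int(u-\bar u)^2f\le\mathcal D$. We also have
$$\nabla\bar u(x)=-\int\big(u(x+z)-u(x)\big)\nabla\kappa(z)\,dz,$$
so Cauchy–Schwarz gives $\int|\nabla\bar u|^2f\le J\mathcal D$.

The function $\bar u$ is invariant under sign changes, so the Poincaré inequality for $f_0$ applies to it. Therefore
$$\mathrm{Var}_fu\le2\mathcal D+2AJ\mathcal D\le4AJ\mathcal D.$$

The Dirichlet form of the chain is at least $\mathcal D/6$. Its gap on such functions is thus at least $1/(24AJ)$. The chain stays put with probability at least $1/3$, so its spectrum lies in $[-1/3,1]$. The initial $\chi^2$-divergence is at most $1/\eta$, and the claim follows. ∎

*Proof of Lemma 13.* We use the standard flow principle (Ambrosio et al., 2008, Section 8.1). Suppose that a continuous curve of probability densities solves $\partial_tp_t+\mathrm{div}(p_tv_t)=0$, where $v_t$ is bounded and uniformly Lipschitz in space. Then the flow of $v_t$ takes $p_0$ to $p_t$. The flow and its inverse are $\exp(\int\mathrm{Lip}(v_t)dt)$-Lipschitz.

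**Parameters.** Put $\vartheta=c/((m+1)\sqrt J)$ for a small constant $c$, and put $\zeta=\vartheta\eta/(3m)$. Choose $m$ so that
$$2\sqrt n\,\tau\,\sup(\kappa+|\nabla\kappa|)\le\vartheta\min f.$$
We have $\min f\ge2^{-n}e^{-A\sqrt n}$ and $\sup(\kappa+|\nabla\kappa|)\le(C/h)^{n+1}$. Since $\tau$ decays exponentially in $m$, some $m\le\mathrm{poly}(n,A,\log(1/\eta))$ suffices.

Call a signed or vector measure $\mu$ *small* if $|\mu|\le\vartheta f\,dx+\mu'$, where $\mu'$ has mass at most $2\sqrt n\,\tau$. By (6) and $\int|\nabla\kappa|\le\sqrt J$, every small measure satisfies
$$|\mu*\kappa|\le3\vartheta f,\qquad|\nabla(\mu*\kappa)|\le3\sqrt J\,\vartheta f.\tag{10}$$

**A random curve.** For $t\in[0,m]$, let $W_t=\xi X_{\max(S,t)}$. By Lemma 11, we can couple $W_m$ to a point $W_{m+1}$ of density $f$ so that they differ with probability at most $\tau$. For $t\in[m,m+1]$, join them by a shortest segment, whose speed is at most $\sqrt n$. Multiply the whole curve by another independent uniform sign vector, so that its law is invariant under sign changes.

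Let $\mu_t$ be the law of $W_t$, and let $\nu_t=\mathbf E[\dot W_t\,\delta_{W_t}]$. We claim that $\mu_t-f\,dx$ and $\nu_t$ are small.

For $t<m$, the curve is constant unless $S<m$, and its speed is at most 1. By Lemma 12, this event has probability at most $m\zeta$, and $S$ is independent of the path. Lemma 11 now gives
$$|\mu_t-\mu_m|,\ |\nu_t|\le m\zeta\cdot3f/\eta=\vartheta f.$$
In addition, $|\mu_m-f\,dx|$ has mass at most $2\tau$. For $t>m$, the claim follows directly from the coupling.

**The first flow.** Put $p_t=\mu_t*\kappa$ and $v_t=(\nu_t*\kappa)/p_t$. These solve the continuity equation. The density $p_0$ is that of $\xi X_S+Z'$, and $p_{m+1}=f*\kappa$.

By (6), we have $f*\kappa\ge f/2$ and $|\nabla(f*\kappa)|\le2Af$. With (10), this gives $p_t\ge f/4$ and $|\nabla p_t|\le C\sqrt Jf$. The quotient rule then yields
$$\mathrm{Lip}(v_t)\le C\sqrt J\,\vartheta\le1/(m+1).$$
So an $e$-Lipschitz flow takes $p_0$ to $f*\kappa$.

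**The second flow.** For $s\in[0,1]$, let $q_s(x)=\mathbf Ef(x-sZ)$. Then $q_0=f$ and $q_1=f*\kappa$. These densities solve the continuity equation with velocity $\mathbf E[Zf(x-sZ)]/q_s(x)$. Since $|\nabla f|\le Af$, this velocity has Lipschitz constant at most $2A\sup|Z|\le1$. So the inverse flow is $e$-Lipschitz and takes $f*\kappa$ to $f$.

Both velocity fields commute with sign changes, and so do their flows. Let $\Phi$ be the composition of the two maps. ∎
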